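# Regularizers and Blurs for Which the Smoothing Projection Network Forgets Its Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing projection neural network of Li, Liu, and Zhu for minimizing $\|Ax-b\|^2+\lambda\|Dx\|_1$ when the observation $b$ varies in time. We assume that $A$ is injective and that the feasible set is a compact box whose interior meets $\ker D$. We ask when the network forgets its initial state exponentially fast, uniformly over observations and smoothing schedules. We give a necessary and sufficient condition and classify all operators $D$ for which it holds for some $A$. Their blocks form exactly two families: rescaled signed graph differences, and a transposed family built on trees and unicyclic graphs. For anisotropic total variation with an invertible circular blur, on a grid that is large relative to the kernel, the threshold is diagonal dominance of $A^TA$. When dominance holds we find the exact rate. When it fails, suitably designed smooth periodic observations make the network bistable or chaotic for all sufficiently small smoothing parameters.

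## 1. Introduction

A signal that is sparse under a linear operator $D$ can be estimated from a noisy observation $b$ by solving

$$\min\ \|Ax-b\|^2+\lambda\|Dx\|_1\quad\text{s.t. }x\in\Omega. \tag{1}$$

Li, Liu, and Zhu [1] combine projection with smoothing, a technique developed for neural networks in [2], and obtain the network

$$\dot x=-x+P_\Omega\Big[x-2A^T(Ax-b)-\lambda D^T\psi\big(Dx/\mu(t)\big)\Big]. \tag{2}$$

Here $\psi(s)=\max(-1,\min(1,s))$ acts componentwise, and their smoothing schedule is $\mu(t)=e^{-t}$.

One motivation given in [1] is that such circuits can process time-varying data. For that purpose the output should eventually depend on the stream $b(t)$ and not on the initial state. Inequality (29) of [1] asserts that two trajectories never move apart. Its derivation uses an identity, (24) of [1], that holds for affine sets but fails for boxes, and the inequality fails too (Example 3 below). This raises the question of this paper: *for which regularizers $D$ and sensing matrices $A$ does (2) forget its initial state?*

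For a fixed smooth convex objective, projection dynamics converge with any step size [3, 4]. Convergence for constant inputs does not imply orderly behavior for periodic ones [9, 10], and discrete gradient descent can be chaotic on periodic strongly convex problems [11]. The closest positive results come from contraction theory. Davydov et al. [5, Theorem 7] prove contraction for a strongly convex objective with $L$-Lipschitz gradient when the step is below $2/L$, and for larger steps when the objective is quadratic. Single-layer networks are treated in [6–8]. In particular, for injective $A$, (2) contracts if the regularizer is removed [6]. It also contracts if the constraint is removed, since it is then a strongly convex gradient flow.

With both present, these results do not apply. The step in (2) equals one while $L$ grows like $1/\mu$, so every upper bound on $L$ is eventually violated. We show that the answer depends instead on the combinatorial structure of $D$. For injective $A$ and a compact box whose interior meets $\ker D$, we prove the following.

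- Forgetting at a given rate, uniformly over inputs and schedules, is equivalent to a norm condition on finitely many matrices. It does not depend on $\lambda$ or on the box (Theorem 6).
- The operators $D$ that satisfy this condition for some $A$ can be listed explicitly (Theorem 7).
- For grid total variation and an invertible circular blur $h\ge0$ on a sufficiently large grid, the network forgets if $(\sum h)^2<2\sum h^2$. If $(\sum h)^2>2\sum h^2$, periodic inputs can make it bistable or chaotic once $\mu$ is small (Theorem 10).

Products of oblique projections also govern the Skorokhod problem [12] and the structural stability of reaction networks [13, 14], and we borrow that point of view. The sufficiency of diagonal dominance follows the usual maximum-norm argument [7]. The main new steps are to show that the input alone can make (2) execute any such product, and to determine when all these products are bounded.

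*Notation.* The rows of $D$ are $d_i^T$, and $e_j$ is the $j$th unit vector. We write $s_+=\max(s,0)$ and $s_-=\min(s,0)$. The Euclidean norm is $\|\cdot\|$, and $I_J$ is the coordinate projection onto $J\subseteq\{1,\dots,n\}$.

## 2. Preliminary Results

Throughout, $\lambda>0$, $A$ is injective, and $D$ has no zero row. The set $\Omega=\prod_j[\alpha_j,\beta_j]$ is a compact box with an interior point $\bar x$ satisfying $D\bar x=0$. Replacing $x,b$ by $x-\bar x,\ b-A\bar x$, we assume in the proofs that $\alpha_j<0<\beta_j$. Put

$$Q=2A^TA,\qquad u=2A^Tb .$$

Every function $u$ can be produced, by taking $b=AQ^{-1}u$.

A *schedule* is a continuous positive function $\mu$ on $[0,\infty)$. For continuous $b$, the right side of (2) is Lipschitz in $x$ on bounded time intervals. Solutions are therefore global, unique, and continuous in the initial state. We consider solutions starting in $\Omega$. They remain in $\Omega$, being convex combinations of $x(0)$ and values of $P_\Omega$, so $\|\dot x\|\le\operatorname{diam}\Omega$.

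**Definition 1.** The network *has rate* $\gamma\ge0$ if there is a constant $C$ such that

$$\|x(t)-y(t)\|\le Ce^{-\gamma t}\|x(0)-y(0)\|,\qquad t\ge0, \tag{3}$$

whenever $x,y$ solve (2) with the same continuous input and the same schedule. It *forgets* if it has a positive rate.

The network is *bistable* if there are a smooth $T$-periodic input, a number $\mu_0>0$, and disjoint closed balls $B_\pm\subset\Omega$ with the following property. For every schedule $\mu\le\mu_0$, a solution with $x(0)\in B_\pm$ has $x(kT)\in B_\pm$ for all integers $k\ge0$.

It is *chaotic* if there are a smooth $T$-periodic input, a number $\mu_0>0$, and disjoint compact sets $N_\pm\subset\Omega$ with the following property. For every schedule $\mu\le\mu_0$ and every sequence of signs $(\sigma_k)_{k\ge0}$, some solution has $x(kT)\in N_{\sigma_k}$ for all $k$.

The last two definitions cover the schedule $e^{-t}$ of [1] when the initial state is prescribed at a time $t_0\ge\log(1/\mu_0)$.

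**Definition 2.** For $D_{ij}\ne0$, put $\varrho_{ij}(z)=d_i^Tz/D_{ij}$. The *pivot* $E_{ij}$ and the *half-pivots* $H_{ij}^\pm$ are

$$E_{ij}z=z-\varrho_{ij}(z)e_j,\qquad H^\pm_{ij}z=z-(\varrho_{ij}(z))_\pm e_j .$$

Thus $E_{ij}=H_{ij}^+\circ H_{ij}^-$ solves the equation $d_i^Tz=0$ for $z_j$. Also put

$$M_J=-I+I_J(I-Q).$$

A *word* $W$ is a finite product of pivots and *flows* $e^{\tau M_J}$ with $\tau\ge0$. The empty product is allowed. The sum of the times $\tau$ is denoted by $|W|$.

**Proposition 3** (see [15]). *For a norm $\|\cdot\|_*$, let $\nu(M)=\lim_{h\downarrow0}(\|I+hM\|_*-1)/h$.*

*(i) The function $\nu$ is sublinear, and $\nu(E-I)\le\|E\|_*-1$.*

*(ii) We have $\nu(M)\le-\gamma$ if and only if $\|e^{\tau M}\|_*\le e^{-\gamma\tau}$ for all $\tau\ge0$.*

*(iii) If $\xi$ is $C^1$ and $\dot\xi=M(t)\xi$ with $\nu(M(t))\le-\gamma$, then $\|\xi(t)\|_*\le e^{-\gamma t}\|\xi(0)\|_*$.*

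*(iv) For the maximum norm, $\nu(M)=\max_j\big(M_{jj}+\sum_{k\ne j}|M_{jk}|\big)$.*

**Definition 4.** A continuous map $F:\mathbb R^n\to\mathbb R^n$ is *realizable* if the following holds for every compact $K$, every $\eta>0$, and all sufficiently small $\varepsilon>0$. There are a duration $T$ and a smooth input $u$, compactly supported in $(0,T)$, such that

$$\|x(T)/\varepsilon-F(z)\|\le\eta$$

whenever $x(0)=\varepsilon z$, $z\in K$, and $\mu\le\varepsilon^2$ on $[0,T]$.

Locally uniform limits of realizable maps are realizable. So are compositions, by concatenating inputs and using uniform continuity on compact sets.

**Proposition 5.** *Translations, flows, and half-pivots are realizable. Every word $W$ is realizable with duration $T\ge|W|$.*

*Proof.* Let $\mu\le\varepsilon^2$. All constants below are independent of $\varepsilon$ and $\mu$. We may ignore compact support: adding intervals of length $\varepsilon^2$ at both ends, on which $u$ is brought to zero, moves the state by only $O(\varepsilon^2)$. In the same way it suffices to treat $K$ as a large ball.

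*Parking a coordinate.* The vector $x-Qx-\lambda D^T\psi(Dx/\mu)$ is bounded on $\Omega$. Hence, for a large constant $U$, the inputs $u_j=U$ and $u_j=-U$ force the $j$th component $p_j$ of the projection to equal $\beta_j$ and $\alpha_j$, respectively.

Given $c$ near zero, alternate these inputs with period $\varepsilon^2$, in the proportion that gives $p_j$ mean $c$. Smooth the switches on a fraction $\varepsilon^2$ of each period. Then $\int_0^t(p_j-c)=O(\varepsilon^2)$ for bounded $t$. Since $\dot x_j=-x_j+p_j$, integration by parts gives

$$x_j(t)=e^{-t}x_j(0)+(1-e^{-t})c+O(\varepsilon^2), \tag{4}$$

whatever the other coordinates do. We say that coordinate $j$ is *parked at* $c$.

*Translations.* Park each coordinate $j$ at $\sqrt\varepsilon\,v_j$ for time $\sqrt\varepsilon$. By (4), $x(T)/\varepsilon=z+v+O(\sqrt\varepsilon)$.

*Flows.* Choose $v$ with $d_i^Tv\neq0$ for all $i$. Scale it so that $d_i^T(v+e^{tM_J}z)$ has the sign of $d_i^Tv$ and modulus at least $2$, for $z\in K$ and $0\le t\le\tau$. After a translation we start at $\varepsilon(v+z)$. Park each $j\notin J$ at $\varepsilon v_j$, and for $j\in J$ set

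$$u_j=\big(\varepsilon Qv+\lambda D^T\operatorname{sgn}(Dv)\big)_j .$$

Write $x=\varepsilon(v+\zeta)$. While $\zeta(t)$ stays close to $e^{tM_J}z$, we have $\psi(Dx/\mu)=\operatorname{sgn}(Dv)$. For $j\in J$, the argument of the projection is then $x_j-\varepsilon(Q\zeta)_j=O(\varepsilon)$, which lies in $(\alpha_j,\beta_j)$. Thus

$$\dot\zeta_j=-(Q\zeta)_j\quad(j\in J),\qquad \zeta_j=e^{-t}z_j+O(\varepsilon)\quad(j\notin J).$$

Variation of constants gives $\zeta(t)=e^{tM_J}z+O(\varepsilon)$, so closeness persists until time $\tau$. Now translate back.

*Half-pivots.* We treat $H^+_{ij}$, since $H^-_{ij}$ is symmetric. Write $\varrho=\varrho_{ij}$, and let $\mathcal I$ index the rows proportional to $d_i^T$. Put

$$\kappa=\lambda\sum_{k\in\mathcal I}|D_{kj}|,\qquad \kappa_0=\min(2\kappa,-\alpha_j).$$

Fix $L$ with $\kappa_0L/2>1+\max_K|\varrho|$. Choose $v\in d_i^\perp$ with $d_k^Tv\ne0$ for $k\notin\mathcal I$. Scale it so that these rows keep their signs, and have modulus at least $1$, within distance $L\operatorname{diam}\Omega$ of $v+K$. Translation by $v$ commutes with $H_{ij}^+$, so we may start at $\varepsilon(v+z)$.

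For time $\varepsilon L$, park all coordinates other than $j$ at zero. They move by $O(\varepsilon^2)$. Set

$$u_j=\lambda\sum_{k\notin\mathcal I}D_{kj}\operatorname{sgn}(d_k^Tv)-\kappa .$$

Since $d_k^Tx=D_{kj}\varrho(x)$ for $k\in\mathcal I$, we obtain

$$\dot x_j=-\min(g,-\alpha_j)+O(\varepsilon),\qquad g=\kappa+\lambda\sum_{k\in\mathcal I}D_{kj}\,\psi\big(D_{kj}\varrho(x)/\mu\big)\in[0,2\kappa].$$

For a constant $c$, we have $g=2\kappa$ if $\varrho(x)\ge c\varepsilon^2$, and $g=0$ if $\varrho(x)\le-c\varepsilon^2$.

Let $\omega(\sigma)=\varrho(z)+(x_j(\varepsilon\sigma)-x_j(0))/\varepsilon$, which equals $\varrho(x)/\varepsilon+O(\varepsilon)$. For a constant $C$,

$$\omega'\le C\varepsilon\ \text{ always},\qquad \omega'\le-\kappa_0/2\ \text{ if }\omega\ge C\varepsilon,\qquad \omega'\ge-C\varepsilon\ \text{ if }\omega\le-C\varepsilon .$$

Therefore $\omega(L)=(\varrho(z))_-+O(\varepsilon)$. So $x_j/\varepsilon$ has changed by $-(\varrho(z))_++O(\varepsilon)$, as required.

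Words follow by composition, and each flow $e^{\tau M_J}$ takes time at least $\tau$. ∎

## 3. Theoretical Results

We begin with the exact criterion.

**Theorem 6.** *Let $\gamma\ge0$. Network (2) has rate $\gamma$ if and only if some norm on $\mathbb R^n$ satisfies*

$$\|E_{ij}\|_*\le1\ \text{ for every pivot},\qquad \nu(M_J)\le-\gamma\ \text{ for every }J. \tag{5}$$

*In that case (3) holds in this norm with $C=1$.*

*Proof.* Assume (5), and let $\xi$ be the difference of two solutions. The projection acts coordinatewise with slopes in $[0,1]$, and $\psi$ is nondecreasing and Lipschitz. Hence

$$\dot\xi=\Big[-I+\Theta(I-Q)-\sum_i\sigma_i\Theta d_id_i^T\Big]\xi,$$

where $\sigma_i(t)\ge0$ and $\Theta(t)$ is diagonal with entries in $[0,1]$. The matrix $-I+\Theta(I-Q)$ is a convex combination of the $M_J$. Moreover,

$$-\Theta d_id_i^T=\sum_{j:\,D_{ij}\ne0}\Theta_{jj}D_{ij}^2\,(E_{ij}-I).$$

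Proposition 3 now gives the estimate.

Conversely, assume (3). Realize a word $W$ on $\{0,z\}$ with the schedule $\varepsilon^2e^{-t}$. As $T\ge|W|$, we get

$$\|Wz\|\le Ce^{-\gamma|W|}\|z\|+2\eta$$

for every $\eta>0$. Following the construction of Rota and Strang [16], define $\|z\|_*=\sup_We^{\gamma|W|}\|Wz\|$. This is a finite norm, and it satisfies (5). ∎

The converse uses only the schedule of [1], started at a late time. Allowing all schedules in Definition 1 therefore imposes no extra condition.

Next we classify the regularizers. Proportional rows have the same pivots, so we keep one row from each proportionality class. Form the bipartite graph that joins row $i$ to column $j$ when $D_{ij}\ne0$. The *blocks* of $D$ are the submatrices given by its connected components, zero columns being ignored. Consider two types of block.

**Type I.** Every row has at most two nonzero entries. The columns can be rescaled so that, in each row with two entries, these have equal modulus.

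**Type II.** Every column has at most two nonzero entries. The rows can be rescaled so that, in each column with two entries, these have equal modulus. The columns with two entries are linearly independent.

Type I includes anisotropic total variation on any graph and the fused lasso. In Type II, the rows are the vertices of a signed graph whose edges are the two-entry columns. Independence means that this graph is a tree, or has exactly one cycle and that cycle is unbalanced [17].

**Theorem 7.** *The following are equivalent.*

*(i) Network (2) has rate $0$ for some injective $A$.*

*(ii) Network (2) has rate $1$ when $A^TA=I/2$.*

*(iii) The products of pivots of $D$ form a bounded set.*

*(iv) Every block of $D$ is of Type I or Type II.*

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Theorem 6. Condition (iii) is unaffected by rescaling rows and columns, and it holds if and only if it holds for each block.

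Assume (iv), and rescale so that all nonzero entries are $\pm1$. In a Type I block, each pivot replaces a coordinate by zero or by plus or minus another coordinate. It is nonexpansive in the maximum norm.

In a Type II block, let $J_1$ be the set of one-entry columns and put

$$\|z\|_*=\|Dz\|_1+\sum_{j\in J_1}|z_j| .$$

This is a norm because the other columns are independent. Write $y=Dz$. A pivot $E_{ij}$ on a two-entry column sets $y_i$ to zero and adds $\pm y_i$ to one other component of $y$. A pivot on a one-entry column lowers $\|y\|_1$ by $|y_i|$ and changes $z_j$ by $\pm y_i$. Both are nonexpansive.

Take the maximum of the block norms and of the remaining $|z_j|$. When $Q=I$, every $M_J$ equals $-I$, so Theorem 6 gives (ii).

It remains to derive (iv) from (iii). We may suppose that $D$ is a single block, with no proportional rows. Call a row or column *heavy* if it has at least three nonzero entries.

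*Step 1: cycles.* Consider a chordless cycle $r_1,c_1,\dots,r_k,c_k$ in the bipartite graph, where $k\ge2$ and $r_{k+1}=r_1$. Let $R$ be its set of rows, and define its gain by

$$g=\prod_{j=1}^k\big(-D_{r_{j+1}c_j}/D_{r_jc_j}\big).$$

Its square submatrix has determinant $(1-g)\prod_jD_{r_jc_j}$. We call the cycle *singular* if $g=1$.

Suppose that the rows $R$ of $D$ are independent. Choose $z$ with $(Dz)|_R=e_{r_1}$. The pivots $E_{r_1c_1},\dots,E_{r_kc_k}$, applied in this order, carry the residual around the cycle and multiply it by $g$. The opposite direction multiplies it by $1/g$. Boundedness forces $|g|=1$. If $g=1$, every lap adds the same nonzero vector to $z$, which is also impossible. We conclude:

$$\text{a chordless cycle whose rows are independent in }D\text{ has }g=-1. \tag{6}$$

A cycle with $g\ne1$ has independent rows, so every chordless cycle has $|g|=1$. Splitting along chords extends this to all cycles. Rescaling along a spanning tree, we may now assume that all nonzero entries are $\pm1$. Since any two rows are independent, (6) also gives:

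$$\text{every }2\times2\text{ submatrix without zero entries is nonsingular.} \tag{7}$$

*Step 2: the rows of a singular chordless cycle have no nonzero entries outside it.* By (7), such a cycle has $k\ge3$. Change row signs so that its columns are $\pm(e_{r_j}-e_{r_{j+1}})$ on $R$. By (6), the rows $R$ are dependent. The only possible relation is that they sum to zero, and every proper subset is independent.

Suppose another column $c$ meets $R$. Its entries on $R$ sum to zero, so both signs occur. Going around the cycle, we find two arcs, with no common column, whose end rows have opposite entries in $c$ and whose interior rows have zero entries in $c$. Since $k\ge3$, one of these arcs omits a row of $R$. Closing that arc with $c$ gives a singular chordless cycle with independent rows, contrary to (6).

*Step 3: a heavy row and a heavy column cannot both occur.* Otherwise take a shortest path between a heavy row and a heavy column,

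$$r,\ c_1,\ r_1,\ \dots,\ r_{k-1},\ c_k=c\qquad(k\ge1).$$

It is chordless, and its interior vertices have degree two. Choose two more columns $a,a'$ meeting $r$, and two more rows $s,s'$ meeting $c$. All are off the path.

Change signs so that row $r$ reads $z_a+z_{a'}+z_{c_1}+\cdots$, row $r_j$ reads $z_{c_j}-z_{c_{j+1}}$, and $s,s'$ have coefficient $1$ at $c$. Pivots along the path can then copy $z_c$ to $z_{c_1}$ and back, changing only path coordinates. We call the coordinates other than $a,a',c_1,\dots,c_k$ *external*. They will never be changed.

First suppose that neither $s$ nor $s'$ meets $a$ or $a'$. These rows are not proportional. We can therefore fix the external coordinates so that $E_{sc}$ and $E_{s'c}$ assign different constants $t,t'$ to $z_c$. Perform the following round:

1. Set $z_c=t$, copy it to $z_{c_1}$, and apply $E_{ra}$.
2. Set $z_c=t'$, copy it to $z_{c_1}$, and apply $E_{ra'}$.

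Each round adds $t-t'$ to $z_{a'}$, contradicting (iii).

We may thus assume that $s$ meets $a$. Then $s$ does not meet $a'$. For $k=1$, rows $r,s$ would share three columns, two of which would violate (7). For $k\ge2$, row $s$ would be heavy and adjacent to $c$, contrary to minimality.

The path together with $s$ and $a$ is therefore a chordless cycle. It is nonsingular by Step 2, because $r$ also meets $a'$. Set the external coordinates to zero. Nonsingularity says that $s$ reads $z_c-z_a$.

By the same argument, $s'$ reads $z_c-z_a$, $z_c-z_{a'}$, or $z_c$. The first option violates (7). The other two lead to exponential growth.

- Suppose $s'$ reads $z_c-z_{a'}$, and start from $z_c=t$. Set $z_a=z_{a'}=t$, apply $E_{rc_1}$, and copy back to $c$. The result is $z_c=-2t$.
- Suppose $s'$ reads $z_c$, and start from $z_{a'}=t$. Set $z_c=z_{c_1}=0$ and apply $E_{ra}$ to get $z_a=-t$. Use $s$ and the path to set $z_c=z_{c_1}=-t$. Then $E_{ra'}$ gives $z_{a'}=2t$.

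Both procedures can be repeated, contradicting (iii).

*Step 4: the two types.* If no row is heavy, the block is of Type I. Otherwise no column is heavy. Let $\Gamma$ be the connected multigraph on the rows whose edges are the two-entry columns.

Every cycle of $\Gamma$ is chordless in the bipartite graph. A singular one would be the entire block by Step 2, which is impossible because there is a heavy row. So all cycles of $\Gamma$ have gain $-1$. If $\Gamma$ has at most one cycle, its columns are independent, as is seen by removing leaves. The block is then of Type II.

Finally, suppose that two edges lie outside a spanning tree. The tree and one of them give a nonsingular square submatrix, so some $z$ has $Dz=e_r$ for a chosen row $r$. Carry this residual along the tree, around the first fundamental cycle, and back to $r$. Do the same with the second fundamental cycle. The residual is multiplied by $(-1)^2$ and so is restored. The vector $z$ changes, because each of the two extra edges is used exactly once. Repetition contradicts (iii). ∎

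The next theorem turns an expanding word into persistent nonlinear behavior. Call a word $W$ *expanding* if it has an algebraically simple eigenvalue $\theta>1$ that exceeds all other eigenvalues in modulus. Let $w$ and $\ell$ be right and left eigenvectors with $\ell(w)=1$. For a map $F$, put

$$\phi_F(s)=\ell(F(sw)).$$

We call $F$ a *fold* if, for some $c<0$, we have $\phi_F(s)=s$ for $s\ge0$ and $\phi_F(s)=cs$ for $s\le0$.

**Theorem 8.** *If there is an expanding word, then (2) is bistable. If there is also a realizable fold for that word, then (2) is chaotic.*

*Proof.* Since $M_\emptyset=-I$, the matrix $\theta^{-1}W$ is a word. Its powers converge to $\Pi:z\mapsto\ell(z)w$, so $\Pi$ is realizable.

Let $\mathcal F$ be the set of continuous functions $\phi$ for which $z\mapsto\phi(\ell(z))w$ is realizable. It is closed under composition and locally uniform limits. It contains $\phi_F$ for every realizable $F$, as $\Pi\circ F\circ\Pi$ shows. In particular it contains translations and, using $e^{-\tau}W^k$, all positive scalings.

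We first produce a nonlinear member of $\mathcal F$. Words without pivots are uniformly bounded, because

$$z^T(I+Q)M_Jz=-z^T(I+Q)z+\|I_Jz\|^2-\|I_JQz\|^2\le0 .$$

On the other hand, $\ell(W^kw)=\theta^k\to\infty$. Fix a large $k$, and delete the pivots of $W^k$ one at a time. Stop at the first deletion that changes the number $\ell(\,\cdot\,w)$. This gives words $W_1,W_2$ and a pivot $E$ with

$$\ell(W_2EW_1w)=\theta^k,\qquad \ell(W_2W_1w)=c\,\theta^k,\qquad c\ne1 .$$

Replace $E$ by each of its half-pivots and divide by $\theta^k$. Then $\mathcal F$ contains $\phi(s)=s_++cs_-$ and its mirror image $-\phi(-s)$. Interchanging these and rescaling if necessary, we may assume $c<1$.

If $0\le c<1$, the iterates of $\phi$ converge to $s_+$. If $c<0$, take $R>0$ and put $R'=R|c|/(1+|c|)$. The function $\phi(s+R')-R'$ fixes $[0,\infty)$ pointwise and maps $[-R,0]$ into $[-R',0]$. Repeating with $R'$ in place of $R$ approximates $s_+$ uniformly on $[-R,\infty)$.

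Thus $s_+\in\mathcal F$, and likewise $s_-\in\mathcal F$. With translations and scalings, we obtain $\psi(4s)\in\mathcal F$. The corresponding map equals $\pm w$ on disjoint closed balls of some radius $\eta$ about $\pm w$. Realize it on these balls with error $\eta$, and extend the input periodically. The balls, scaled by $\varepsilon$, prove bistability with $\mu_0=\varepsilon^2$.

Now let $F$ be a realizable fold. Choose $\Lambda$ so large that $\chi=\Lambda\phi_F-4\in\mathcal F$ satisfies $\chi(\pm1)>3$. The sets

$$K_\pm=\{s:\ \pm s>0,\ |\chi(s)|\le3\}$$

are disjoint compact intervals in $[-1,1]$. On each of them, $\chi$ has endpoint values $-3$ and $3$. Put

$$N_\pm=\{z:\ \ell(z)\in K_\pm,\ \|z-\Pi z\|\le1\}.$$

Realize $\chi(\ell(z))w$ on $N_+\cup N_-$, and extend the input periodically. For any schedule $\mu\le\varepsilon^2$, let $G_k$ be the continuous map from $x(kT)/\varepsilon$ to $x((k+1)T)/\varepsilon$. With a small enough error, on $N_+\cup N_-$ we have

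$$|\ell(G_kz)-\chi(\ell(z))|\le1,\qquad \|G_kz-\Pi G_kz\|\le1 .$$

We finish with a standard horseshoe argument (compare [18]). Call a path *crossing* if it lies in $\{\|z-\Pi z\|\le1\}$ and $\ell$ takes both values $\pm1$ on it. For either sign, a crossing path has a subpath in $N_\pm$ along which $\ell$ runs between the endpoints of $K_\pm$. Its image under $G_k$ is again crossing.

Starting from the segment $[-w,w]$, any sequence of signs thus determines nested closed subsegments. A common point has the prescribed itinerary. The sets $\varepsilon N_\pm$ prove the claim. ∎

We turn to deblurring. Let $D$ consist of the horizontal and vertical first differences on an $N\times N$ pixel grid, as in [1]. A pivot copies the value of a pixel to a neighbor. A half-pivot replaces a value by its maximum or minimum with a neighboring value. For a pixel $a$, put

$$\delta_a=Q_{aa}-\sum_{j\ne a}|Q_{aj}|,\qquad S_a=\sum_{j\ne a}(Q_{aj})_+ .$$

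**Lemma 9.** *Suppose there are pixels $a,a'$ and two adjacent grid rows such that $j\mapsto Q_{aj}$ is supported strictly above these rows and $j\mapsto Q_{a'j}$ strictly below them. Let*

$$G=\begin{pmatrix}-\delta_a-S_a&-S_a\\-S_{a'}&-\delta_{a'}-S_{a'}\end{pmatrix}.$$

*If (2) has rate $\gamma$, then the spectral radius of $e^G$ is at most $e^{-\gamma}$. If $\delta_a,\delta_{a'}<0$ and $S_a,S_{a'}>0$, then (2) is bistable and chaotic.*

*Proof.* Call the two rows the *core*, and divide the grid between them into an upper and a lower part. Copy $z_a$ throughout the upper part and $z_{a'}$ throughout the lower part. Denote this word by $C_0$.

We can next write any pattern of these two values above the core. Work from the top row downward. For each pixel, copy the desired value from the core up the pixel's column. If the upper core pixel was overwritten, restore it from a horizontal neighbor. Finished pixels are never overwritten. The same procedure works below the core.

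Above the core, write $z_{a'}$ at the pixels $j\ne a$ with $Q_{aj}>0$, and $z_a$ elsewhere. Use the symmetric pattern below. The resulting word has the form $VL$, where $Lz=(z_a,z_{a'})^T$. By construction, $LV=I$ and $-LQV=G$.

The nonzero eigenvalues of the word $W=e^{-\tau Q}VL$, with their multiplicities, are those of

$$Le^{-\tau Q}V=I+\tau G+O(\tau^2). \tag{8}$$

Take $\tau=1/k$. Then $|W^k|=1$, and the $k$th power of (8) tends to $e^G$. Theorem 6 gives the first assertion.

For the second, conjugate (8) by $\operatorname{diag}(1,-1)$. For small $\tau>0$, the result has positive entries and row sums $1-\tau\delta_a+O(\tau^2)$ and $1-\tau\delta_{a'}+O(\tau^2)$, both greater than $1$. By the Perron–Frobenius theorem, $W$ is expanding. Its eigenvectors can be chosen with

$$w_a>0>w_{a'},\qquad \ell(z)=\ell_1z_a-\ell_2z_{a'},\qquad \ell_1,\ell_2>0 .$$

To construct a fold, apply $C_0$. In one column, replace the upper core pixel by the maximum of the two core values. In another column, replace the lower core pixel by their minimum. Copy these results to $a$ and $a'$ within the upper and lower parts, respectively. This realizable map satisfies

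$$(Fz)_a=\max(z_a,z_{a'}),\qquad (Fz)_{a'}=\min(z_a,z_{a'}).$$

Thus $\phi_F(s)=s$ for $s\ge0$, and $\phi_F(s)=(\ell_1w_{a'}-\ell_2w_a)s$ for $s\le0$. The latter coefficient is negative, so Theorem 8 applies. ∎

**Theorem 10.** *Let $D$ be the grid difference operator. Let $A$ be an invertible circular convolution whose kernel $h$ is supported in $\{-\rho,\dots,\rho\}^2$, and let $N\ge8\rho+4$. Write $\delta$ for the common value of $\delta_a$.*

*(i) If $\delta\ge0$, then (2) has rate $\min(1,\delta)$, with $C=1$ in the maximum norm, and has no larger rate.*

*(ii) If $\delta<0$, then (2) is bistable and chaotic for every $\lambda>0$.*

*For $h\ge0$, we have $\delta=4\sum h^2-2(\sum h)^2$.*

*Proof.* Pivots are nonexpansive in the maximum norm. Proposition 3(iv) gives $\nu(M_J)\le-\min(1,\delta)$. For $\delta\ge0$, Theorem 6 yields the stated rate.

Choose $a$ in grid row $2\rho+1$ and $a'$ in row $6\rho+4$. Lemma 9 applies with core rows $4\rho+2$ and $4\rho+3$. Translation invariance gives $S_a=S_{a'}$, so $G$ has the eigenvalue $-\delta$. Hence every rate satisfies $\gamma\le\delta$. Also $\gamma\le1$, because $M_\emptyset=-I$. This proves (i).

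The constant vector is an eigenvector of the positive definite matrix $Q$, so the row sums of $Q$ are positive. If $S_a=0$, the row sum equals $\delta$. Thus $\delta<0$ forces $S_a>0$, and Lemma 9 proves (ii).

Finally, for $h\ge0$ the entries of $Q$ are nonnegative, the diagonal entries equal $2\sum h^2$, and the row sums equal $2(\sum h)^2$. ∎

## 4. Examples

The following conclusions are proved directly and involve no simulation.

*Example 1 (the image experiment of [1]).* That experiment uses a $20\times20$ grid, $\Omega=[0,1]^{400}$, first differences, $\lambda=0.017$, and the blur

$$h(i,j)=q^{i^2+j^2},\qquad q=e^{-2/9},\qquad |i|,|j|\le3 .$$

The boundary convention is not specified there, and we use zero boundary conditions. Up to a positive normalization, $A=B\otimes B$, where $B_{jk}=q^{(j-k)^2}$ for $|j-k|\le3$ and $B_{jk}=0$ otherwise. The determinant of $B$ is an integer polynomial in $q$ with constant term $1$. Since $q$ is transcendental, $A$ is invertible.

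Take $a=(1,1)$ and $a'=(20,20)$. The corresponding rows of $Q$ are supported in grid rows $1$–$7$ and $14$–$20$. We have

$$(B^2)_{12}\ge2q>\tfrac32,\qquad (B^2)_{11}=1+q^2+q^8+q^{18}<3 .$$

So each of the two neighbors $j$ of $a$ has $Q_{aj}>Q_{aa}/2$. Hence $\delta_a<0<S_a$, and the same holds at $a'$ by symmetry. By Lemma 9, this network is bistable and chaotic in the sense of Definition 1, for every normalization of the blur.

*Example 2 (second differences).* Let $n\ge5$, $\Omega=[0,1]^n$, and $d_i=e_i-2e_{i+1}+e_{i+2}$ for $1\le i\le n-2$. Write $y_i=d_i^Tz$. The word $W=E_{22}E_{13}$ acts by

$$(y_1,y_2,y_3)\mapsto(4y_1+2y_2,\ 0,\ y_3-y_1),$$

and it fixes every $z$ with $y_1=y_2=0$. Its eigenvalues are therefore $4$, $0$, and $1$ repeated $n-2$ times. We can take $\ell=(2y_1+y_2)/6$ and an eigenvector $w$ with $(y_1,y_2,y_3)=(3,0,-1)$.

The pivot $E_{33}$ sends this triple to $(4,-2,0)$, where $\ell=1$. A further pivot $E_{11}$ sends it to $(0,-2,0)$, where $\ell=-1/3$. Thus $H^-_{11}\circ E_{33}$ is a fold. By Theorem 8, the network is bistable and chaotic for every injective $A$ and every $\lambda>0$.

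For $A=I$, replacing second differences by first differences gives rate $1$ in the maximum norm, by Theorem 6.

*Example 3 (Euclidean distance can grow for constant data).* Let

$$A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad D=(1\ \ 0),\qquad \Omega=[-2,2]^2,\qquad \mu(t)=e^{-t}.$$

Choose a constant $b$ so that, at $t=0$ and $x=(3/2,0)$, the argument of the projection equals $(0,3)$. Near this state the Jacobian of (2) is

$$M_{\{1\}}=\begin{pmatrix}-2&-4\\0&-1\end{pmatrix}.$$

For $\xi=(1,-1)^T$, we have $\xi^TM_{\{1\}}\xi=1>0$. Two nearby solutions whose initial difference is parallel to $\xi$ therefore move apart, contrary to inequality (29) of [1].

## 5. Conclusion

For an injective sensing matrix and a compact box whose interior meets $\ker D$, uniform forgetting in the smoothing projection network is decided by products of pivots and linear flows. Some sensing matrix permits it exactly when every block of $D$ is of Type I or Type II. For grid total variation with an invertible circular blur on a sufficiently large grid, it holds exactly when $A^TA$ is strictly diagonally dominant.

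The negative results concern worst-case inputs. The periodic observations we construct are rapidly varying, and they can be large when $A$ is ill conditioned. The sets that carry the bistable or chaotic behavior may be small, although they do not shrink as $\mu\to0$. For a general operator outside the two types, we have proved that no uniform estimate (3) holds. We have proved bistability only when an expanding word exists.
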